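\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{task}{Separation Task}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Alg}{\mathbb{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Gloc}{G_{\mathrm{loc}}}
\newcommand{\Gort}{G_{\mathrm{ort}}}
\newcommand{\hh}{\hat h}
\newcommand{\htheta}{\hat\theta}
\DeclareMathOperator*{\argmin}{argmin}

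\title{A Short Proof of the Separation between Convolutional,\\ Locally-Connected, and Fully-Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the separation theorem of Wang and Wu. On one regression task in dimension $4d$, convolutional networks learn from $\widetilde\cO(\log^2 d)$ samples and locally-connected networks from $\widetilde\cO(d)$, while gradient training needs $\Omega(d)$ samples for locally-connected networks and $\Omega(d^2)$ for fully-connected ones. We derive both lower bounds from one inequality that compares just two targets, so packings and Fano's inequality are not needed. The main observation is that the second target may depend on the test point: at a typical point, a planar rotation through an angle of order $d^{-1/2}$ reverses the sign of the target, yet detecting this rotation takes order $d^2$ noisy samples. Both upper bounds follow from one union bound over a grid of parameters, which also improves the dependence on the accuracy from $\epsilon^{-2}$ to $\epsilon^{-1}$.
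\end{abstract}

\section{Introduction}

A convolutional neural network (CNN) differs from a fully-connected network (FCN) in two ways. Each neuron sees only a small patch (\emph{locality}), and all patches are processed by the same filter (\emph{weight sharing}). Keeping only the first feature gives a locally-connected network (LCN). An FCN can simulate an LCN, and an LCN can simulate a CNN, so any advantage of the smaller models has to come from how they learn.

\cite{Ng04} showed that symmetry can make learning expensive: an algorithm that is indifferent to rotations of the input learns a target only as fast as it learns every rotated copy. \cite{LZA21} used this principle to separate CNNs from FCNs, and Wang and Wu \cite{WW23} then separated all three architectures on a single task. Their proof occupies six appendices. For the lower bounds, they construct exponentially many well-separated copies of the target and apply a version of Fano's inequality. For the upper bounds, they pass through covering numbers, Dudley's integral, and Rademacher complexity.

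\subsection{Our Results}

We reprove all four parts of the separation theorem \cite[Theorems 5.2, 5.4, 5.5, and 5.7]{WW23}, with the same task, architectures, estimator, and training algorithms. The results of that paper on universality and sparse functions are independent of the separation, and we do not revisit them. Below, $\sigma^2$ is the noise variance and $\epsilon$ is the accuracy.

\begin{itemize}
\item \underline{CNNs vs.\ LCNs}. The regularized CNN estimator needs $\widetilde\cO(\epsilon^{-1}\log^2 d)$ samples (Theorem~\ref{thm:cnn-up}). LCNs trained by SGD or Adam need $\Omega(\sigma^2d)$ samples to reach a small constant error (Theorem~\ref{thm:lcn-low}).
\item \underline{LCNs vs.\ FCNs}. The regularized LCN estimator needs $\widetilde\cO(\epsilon^{-1}d)$ samples (Theorem~\ref{thm:lcn-up}). FCNs trained by SGD need $\Omega(\sigma^2d^2)$ samples. With $o(\sigma^2d^2)$ samples they are asymptotically no better than the zero predictor (Theorem~\ref{thm:fcn-low}).
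\end{itemize}

\paragraph*{Technical contribution.} The proof is simpler in three places.
\begin{itemize}
\item \emph{Two targets replace a packing.} We estimate the risk one Fourier coefficient at a time for LCNs, and one test point at a time for FCNs. In each case a single symmetry reverses the sign of the quantity to be estimated. This removes the reduction to a minimax problem, Fano's inequality, and the packing estimates for the Hamming cube and the orthogonal group.
\item \emph{The truncation of the target is harmless.} A packing argument must show that distinct targets stay far apart after truncation, which is the purpose of \cite[Appendix I]{WW23}. We need only an upper bound on their distance, and truncation cannot increase a distance.
\item \emph{One grid replaces the empirical process theory.} A crude Lipschitz bound and one exponential moment handle CNNs and LCNs together.
\end{itemize}
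We use only elementary facts about Gaussian vectors and the inequalities of Cauchy--Schwarz, Bessel, Jensen, and Markov.

\paragraph*{Related work.} Appendix~\ref{app:related} discusses earlier proofs and the origin of each ingredient.

\subsection{Notations}

The letter $C$ denotes a sufficiently large absolute constant, and $a\lesssim b$ means $a\le Cb$. The notation $\widetilde\cO$ hides lower-order logarithmic factors. For vectors, $|\cdot|$ is the Euclidean norm, and for matrices $\|\cdot\|_F$ is the Frobenius norm. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$, where $P=\cN(0,I_{4d})$ throughout. We write $\Gort(k)$ for the orthogonal group of $\RR^k$, and $\pi_A(t)=\max(-A,\min(t,A))$.

\section{Preliminaries}

Let $d\ge2$ be a power of two. A \emph{sample with target $g$} is $S=\{(x_i,y_i)\}_{i=1}^n$, where $y_i=g(x_i)+\xi_i$ and the variables $x_i\sim P$ and $\xi_i\sim\cN(0,\sigma^2)$ are all independent.

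\subsection{Network Architectures}

A network of depth $L$ computes hidden states $H^{(0)}=x,H^{(1)},\dots,H^{(L)}$ and outputs $h_\theta(x)=W_o\operatorname{vec}(H^{(L)})$. Layer $l$ applies an affine map and then an entrywise activation $\sigma_l$. The vector $\theta\in\RR^p$ collects all parameters.

\paragraph*{FCNs.} The affine maps are unrestricted.

\paragraph*{LCNs.} The state $H^{(l)}$ has $D_l=4d/2^l$ positions, each holding a vector $H^{(l)}_k\in\RR^{C_l}$, with $C_0=1$ and
\[
H^{(l)}_k=\sigma_l\left(W^{(l)}_k\begin{pmatrix}H^{(l-1)}_{2k-1}\\ H^{(l-1)}_{2k}\end{pmatrix}+b^{(l)}_k\right),\qquad k=1,\dots,D_l.
\]

\paragraph*{CNNs.} The formula is the same, but one pair $(W^{(l)},b^{(l)})$ serves every position $k$.

\paragraph*{Regularizer.} Let $W^{(l)}$ and $b^{(l)}$ collect the free weights and biases of layer $l$. As in \cite{WW23}, put
\[
\|\theta\|_\cP=|W_o|+\sum_{l=1}^L\big(\|W^{(l)}\|_F+\alpha_l\|b^{(l)}\|_F\big),
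\]
with $\alpha_l=\sqrt{D_l}$ in a CNN and $\alpha_l=1$ in an LCN. Then $\|\theta\|_\infty\le\|\theta\|_\cP$, and $\|\theta\|_\cP\le\|\theta\|_1$ when the biases vanish.

\section{Separating Weight Sharing from Locality}

\begin{task}[\cite{WW23}]
Write $x=(z,w)\in\RR^{2d}\times\RR^{2d}$. For a truncation level $A_0\ge0$, the target is $f=\pi_{A_0}\circ h^*$, where
\[
h^*(x)=\frac{q(z)\,q(w)}{d},\qquad q(z)=\sum_{i=1}^d\big(z_{2i-1}^2-z_{2i}^2\big).
\]
\end{task}

The upper bounds concern the CNN and the LCN with
\begin{equation}\label{eq:arch}
L=\log_2(4d),\qquad (C_l,\sigma_l)=\begin{cases}(4,\relu^2),&l\in\{1,L\},\\ (2,\relu),&1<l<L.\end{cases}
\end{equation}
With $\ell_B(y,y')=\frac12\min((y-y')^2,B^2)$, the estimator is any
\begin{equation}\label{eq:est}
\htheta\in\argmin_\theta\ \frac1n\sum_{i=1}^n\ell_B\big(\pi_A\circ h_\theta(x_i),y_i\big)+\lambda\|\theta\|_\cP .
\end{equation}
A minimizer exists because the objective is continuous and coercive. As in the original proof, the hyperparameters depend on $n$. Given $\delta\in(0,1/2)$, we set $K=1+A_0+\sigma$ and
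\begin{equation}\label{eq:hyper}
A=A_0,\qquad B=2K+\sigma\sqrt{2\log(4n/\delta)},\qquad \lambda=1/n .
\end{equation}
The lower bounds allow any depth, widths, and activations. In them we assume $\sigma>0$, since a bound of order $\sigma^2d$ or $\sigma^2d^2$ is otherwise empty.

\subsection{Equivariant Algorithms and a Two-Point Bound}\label{sec:equi}

A learning algorithm $\Alg$ turns a sample $S$ and an independent random seed into a function $\hh_S$, jointly measurable in the sample, the seed, and the input. For a sample with target $f$, its risk and sample complexity are
\[
\cR_n(\Alg)=\EE\|\hh_S-f\|^2,\qquad \cC(\Alg,\epsilon)=\inf\{n:\cR_n(\Alg)\le\epsilon\}.
\]
Let $\tau S=\{(\tau x_i,y_i)\}_{i=1}^n$. For a group $G\subset\Gort(4d)$, we call $\Alg$ \emph{$G$-equivariant} if the random functions $\hh_{\tau S}\circ\tau$ and $\hh_S$ have the same law for every $S$ and every $\tau\in G$. The relevant group for FCNs is $\Gort(4d)$. For LCNs it is the group $\Gloc$ generated by the $2d$ swaps of coordinates $2k-1$ and $2k$.

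\paragraph*{Gradient training.} Consider the objective $\frac1n\sum_i\ell(h_\theta(x_i),y_i)+\psi(\|\theta\|_s)$, where $\ell$ is a differentiable loss and $\psi$ is a penalty. Let $\Alg_T^{\rm lcn}$ run $T$ steps of SGD or Adam on an LCN, with any $s\ge1$. Let $\Alg_T^{\rm fcn}$ run $T$ steps of SGD on an FCN, with $s=2$. In both models the first-layer weights form vectors $a_j\in\RR^{4d}$, one for each channel of the LCN or neuron of the FCN. Let $Q_\tau\theta$ be the result of replacing every $a_j$ in $\theta$ by $\tau a_j$.

\begin{assumption}\label{ass:init}
The law of the initial parameter $\theta_0$ is invariant under $Q_\tau$, for all $\tau\in\Gloc$ in the case of LCNs and for all $\tau\in\Gort(4d)$ in the case of FCNs.
\end{assumption}

Suppose the first-layer weights are drawn independently of one another and of the other parameters. Then the assumption holds for LCNs if the two weights of each filter have the same law, and for FCNs if all these weights are $\cN(0,\beta^2)$. These are the initializations of \cite{WW23}; see also Remark~\ref{rem:init}.

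\begin{lemma}[Equivariance]\label{lem:equi}
Under Assumption~\ref{ass:init}, $\Alg_T^{\rm lcn}$ is $\Gloc$-equivariant and $\Alg_T^{\rm fcn}$ is $\Gort(4d)$-equivariant, for every $T$.
\end{lemma}

This fact is known \cite{LZA21,WW23}, and Appendix~\ref{app:equi} includes its short proof. The next lemma, proved in Appendix~\ref{app:flip}, gives both lower bounds. It says that a quantity cannot be estimated if a symmetry close to the identity reverses its sign.

\begin{lemma}[Sign reversal]\label{lem:flip}
Let $\Alg$ be $G$-equivariant with finite risk, and let $\Delta=\hh_S-f$ be its error on a sample with target $f$. Let $\tau=\diag(U,I_{2d})\in G$. Let $\Lambda$ be evaluation at a fixed point, or the inner product with a fixed element of $L^2(P)$. If $\Lambda(f\circ\tau)=-\Lambda(f)$, then
\[
\frac{\EE\,\Lambda(\Delta)^2+\EE\,\Lambda(\Delta\circ\tau)^2}{2}\ \ge\ \Lambda(f)^2\exp\left(-\frac{8n\,\|U-I\|_F^2}{\sigma^2d}\right).
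\]
\end{lemma}

\subsection{CNNs vs.\ LCNs}\label{sec:cl}

\begin{theorem}[Upper bound for CNNs]\label{thm:cnn-up}
Let $\epsilon,\delta\in(0,1/2)$, and define the CNN estimator by \eqref{eq:arch}--\eqref{eq:hyper}. If
\[
n\ge \frac{CK^2\log^2(4d)}{\epsilon}\,\log\frac{K\log(4d)}{\epsilon\delta},
\]
then $\|\pi_A\circ h_{\htheta}-f\|^2\le\epsilon$ with probability at least $1-2\delta$.
\end{theorem}

\begin{theorem}[Lower bound for LCNs]\label{thm:lcn-low}
Every $\Gloc$-equivariant algorithm satisfies
\[
\cR_n(\Alg)\ge\frac{\|f\|^4}{16}\exp\left(-\frac{32n}{\sigma^2d}\right).
\]
In particular, under Assumption~\ref{ass:init}, $\cC(\Alg_T^{\rm lcn},\epsilon)\ge\sigma^2d/32$ for all $T$, $A_0\ge1$, and $\epsilon\le10^{-6}$.
\end{theorem}

\paragraph*{Proof idea.} The CNN represents $h^*$ with $\cO(\log d)$ parameters, and each parameter can be rounded to $\widetilde\cO(\log d)$ bits. A union bound gives the first theorem. For the second, $h^*$ is a multiple of a sum of $d$ orthonormal functions, each of which changes sign under one swap. Lemma~\ref{lem:flip} applies to each coefficient, and Bessel's inequality adds up the errors. The proofs are in Appendix~\ref{app:cl}.

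\subsection{LCNs vs.\ FCNs}\label{sec:lf}

\begin{theorem}[Upper bound for LCNs]\label{thm:lcn-up}
Let $\epsilon,\delta\in(0,1/2)$, and define the LCN estimator by \eqref{eq:arch}--\eqref{eq:hyper}. If
\[
n\ge \frac{CK^2d\log(4d)}{\epsilon}\,\log\frac{Kd}{\epsilon\delta},
\]
then $\|\pi_A\circ h_{\htheta}-f\|^2\le\epsilon$ with probability at least $1-2\delta$.
\end{theorem}

\begin{theorem}[Lower bound for FCNs]\label{thm:fcn-low}
Every $\Gort(4d)$-equivariant algorithm satisfies
\[
\cR_n(\Alg)\ge\|f\|^2-\frac{1536\,n}{\sigma^2d^2}.
\]
In particular, under Assumption~\ref{ass:init}, $\cC(\Alg_T^{\rm fcn},\epsilon)\ge10^{-6}\sigma^2d^2$ for all $T$, $A_0\ge1$, and $\epsilon\le10^{-2}$.
\end{theorem}

\paragraph*{Proof idea.} Split $z=u+v$ into its odd and even coordinates, so that $q(z)=|u|^2-|v|^2$. Exchanging the lengths of $u$ and $v$, while keeping their directions, preserves $P$ and reverses the sign of $f$. Both lengths are about $\sqrt d$, and they typically differ by $\cO(1)$. At any one point, the exchange is therefore carried out by a planar rotation $U$ with $\|U-I\|_F^2$ of order $1/d$. The exponent in Lemma~\ref{lem:flip} is then of order $n/(\sigma^2d^2)$. Different points need different rotations, which is allowed because we bound the risk at each point before integrating. The proofs are in Appendix~\ref{app:lf}.

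\section{Conclusion}

The two lower bounds are the same inequality applied to symmetries of different sizes. A swap has $\|U-I\|_F^2=4$ and gives the bound $\sigma^2d$. A rotation adapted to the test point has $\|U-I\|_F^2$ of order $1/d$ and gives $\sigma^2d^2$. As in \cite{WW23}, the upper bounds concern global minimizers of \eqref{eq:est}, and we do not show that gradient training finds them.

\appendix
\section{Related Works}\label{app:related}

\paragraph*{Separations through symmetry.} The quadratic lower bound of \cite{LZA21} for a single Gaussian classification task rests on a packing of the orthogonal group, and \cite{WW23} imports that packing estimate. \cite{LKW24} separates the three architectures on a different task, with upper bounds for a gradient method; its lower bounds again use a variant of Fano's inequality. \cite{MW26} compares CNNs and LCNs through the limiting dynamics of online SGD in a teacher--student model. For noisy linear targets, \cite{WKJA24} avoids packings by bounding the Bayes risk of a randomly rotated problem.

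\paragraph*{Origin of the ingredients.} The two-point method is Le Cam's \cite{LC73}, and its Hellinger form for squared error is standard; see, for example, \cite[Lemma A.3]{SJ20}. Our LCN lower bound is Assouad's method \cite{Ass83}, with equivariance taking the place of the average over a hypercube. The FCN argument has two relatives. A warm-up example in \cite{LZA21} reasons about an individual test point to get a linear bound for one-hot inputs, and \cite{Wah21} proves Cram\'er--Rao-type bounds for equivariant estimators of principal subspaces. To our knowledge, obtaining the quadratic bound from one small rotation per test point is new.

For the upper bounds, the network representing $h^*$ is the one in \cite{WW23}. Controlling CNNs through their Lipschitz dependence on the parameters goes back to \cite{LS20}. Combining an exponential inequality with a union bound over discretized parameters is classical \cite{Bar91}.

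\section{Technical Background and Proofs for Section~\ref{sec:equi}}

\subsection{Gaussian Moments}

The $d$ summands of $q(z)$ are independent, and each is twice a product of two independent standard Gaussians. Each therefore has mean $0$, second moment $4$, and fourth moment $144$. Hence
\begin{equation}\label{eq:mom}
\EE q(z)^2=4d,\qquad \EE q(z)^4=144d+48d(d-1)=48d(d+2).
\end{equation}
It follows that $\EE (h^*)^2=16$ and $\EE(h^*)^4\le144^2$. If $A_0\ge1$ and $t=(h^*)^2/1296$, then $f^2\ge\min((h^*)^2,1)\ge2t-t^2$. Taking expectations gives
\begin{equation}\label{eq:norm}
\|f\|^2\ge1/81\qquad\text{for }A_0\ge1.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:equi}}\label{app:equi}

The first-layer pre-activations are biases plus inner products of $a_j$ with $x$, taken patch by patch in an LCN. They do not change when $(\theta,x)$ is replaced by $(Q_\tau\theta,\tau x)$, so $h_{Q_\tau\theta}\circ\tau=h_\theta$. The map $Q_\tau$ is orthogonal, and for LCNs it is a permutation. It thus preserves the penalty in both cases.

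Let $F_S$ be the objective on a fixed minibatch of $S$. We have shown that $F_{\tau S}(Q_\tau\theta)=F_S(\theta)$, and so
\[
(\nabla F_{\tau S})(Q_\tau\theta)=Q_\tau\nabla F_S(\theta).
\]
This also holds for backpropagation with a fixed convention at kinks, because all pre-activations on the two sides agree. The SGD update is linear in the parameter and the gradient, so it commutes with $Q_\tau$. Adam, with its moments started at zero, applies the same rule to each coordinate, so it commutes with permutations.

Let $\theta_t$ be the iterates on $S$. By induction, the run on $\tau S$ started at $Q_\tau\theta_0$, with the same minibatch indices, has iterates $Q_\tau\theta_t$. Its output composed with $\tau$ is $h_{\theta_T}$. Since $Q_\tau\theta_0$ has the law of $\theta_0$, the lemma follows. \qed

\begin{remark}\label{rem:init}
Assumption 1 of \cite{WW23} mentions only the marginal laws of the LCN weights, but the proof there uses invariance of the joint law, as we do. Equal marginals alone do not suffice. Start from the network in Lemma~\ref{lem:rep} below, with its four first-layer channels relabeled uniformly at random, and use step size zero. The marginals agree, yet the risk is $\|h^*-f\|^2\le144^2/A_0^2$ for all $n$ and $d$.
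\end{remark}

\subsection{Proof of Lemma~\ref{lem:flip}}\label{app:flip}

Let $g=f\circ\tau$, and write $q(z)=z^\top Jz$ with $J=\diag(1,-1,\dots,1,-1)$. The matrix $M=J-U^\top JU$ is symmetric with trace zero, so $\EE(z^\top Mz)^2=2\|M\|_F^2$. Also $UM=(U-I)J-J(U-I)$, so $\|M\|_F\le2\|U-I\|_F$. Since $\pi_{A_0}$ is $1$-Lipschitz,
\[
\|f-g\|^2\le\frac{\EE(z^\top Mz)^2\;\EE q(w)^2}{d^2}\le\frac{32}{d}\|U-I\|_F^2 .
\]
Let $\mu_f$ and $\mu_g$ be the joint densities of the sample and the seed under the two targets, with respect to a common measure. Integrating out the Gaussian labels and applying Jensen's inequality gives
\begin{equation}\label{eq:aff}
\int\sqrt{\mu_f\mu_g}=\Big(\EE_x\,e^{-(f(x)-g(x))^2/(8\sigma^2)}\Big)^n\ge\exp\left(-\frac{4n\|U-I\|_F^2}{\sigma^2d}\right).
\end{equation}
Since $\Lambda(g)=-\Lambda(f)$, we have $2|\Lambda(f)|\le|\Lambda(\hh_S-f)|+|\Lambda(\hh_S-g)|$. Multiply by $\sqrt{\mu_f\mu_g}$, integrate, and apply Cauchy--Schwarz to each term:
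\begin{equation}\label{eq:cs}
2|\Lambda(f)|\int\sqrt{\mu_f\mu_g}\le\Big(\int\Lambda(\hh_S-f)^2\mu_f\Big)^{1/2}+\Big(\int\Lambda(\hh_S-g)^2\mu_g\Big)^{1/2}.
\end{equation}
The first integral on the right is $\EE\Lambda(\Delta)^2$. If $S$ has target $g$, then $\tau S$ is a sample with target $f$, and by equivariance $\hh_S-g$ has the law of $(\hh_{\tau S}-f)\circ\tau$. So the second integral is $\EE\Lambda(\Delta\circ\tau)^2$. Now square \eqref{eq:cs}, and use $(a+b)^2\le2a^2+2b^2$ and \eqref{eq:aff}. \qed

\section{One Error Bound for CNNs and LCNs}

In this section $h_\theta$ is either of the two networks \eqref{eq:arch}, and $p\ge L$ is its number of parameters.

\begin{lemma}[Representation]\label{lem:rep}
There is a parameter $\theta^*$ with $h_{\theta^*}=h^*$ and $\|\theta^*\|_\cP\le p$.
\end{lemma}

\begin{proof}
We use $t=\relu(t)-\relu(-t)$ and $t^2=\relu^2(t)+\relu^2(-t)$. On an input patch $(a,b)$, let the first layer compute $\relu^2(\pm a)$ and $\relu^2(\pm b)$. A signed sum of these channels is $a^2-b^2$, which we call the value of that position. In layers $2,\dots,L-1$, each position adds the values of its two inputs and stores the sum $t$ as $\relu(\pm t)$. The two positions of layer $L-1$ then have values $q(z)$ and $q(w)$. Layer $L$ computes the four numbers $\relu^2(\pm q(z)\pm q(w))$, and the output layer forms
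\[
\frac{(q(z)+q(w))^2-(q(z)-q(w))^2}{4d}=h^*(x).
\]
The weights do not depend on the position and lie in $[-1,1]$, and all biases vanish.
\end{proof}

\begin{lemma}[Lipschitz bound]\label{lem:lip}
Let $R\ge1$, $\rho=9(R+1)$, and $m(x)=\max(1,\|x\|_\infty)$. For $\theta,\theta'\in[-R,R]^p$,
\[
|h_\theta(x)-h_{\theta'}(x)|\le\rho^{2L+3}\,m(x)^4\,\|\theta-\theta'\|_\infty .
\]
\end{lemma}

\begin{proof}
Fix $x$ and regard each neuron as a function on $[-R,R]^p$. Define the size of such a function as its supremum norm plus its Lipschitz constant for $\|\cdot\|_\infty$. Size is subadditive and submultiplicative, and $\relu$ does not increase it. Each parameter has size $R+1$, and each neuron has at most eight inputs and one bias. So if the inputs of a neuron have size at most $s$, where $s\ge1$, its pre-activation has size at most $\rho s$. With $m=m(x)$, the sizes are at most $\rho^2m^2$ after layer $1$, $\rho^Lm^2$ after layer $L-1$, $\rho^{2L+2}m^4$ after layer $L$, and $\rho^{2L+3}m^4$ at the output.
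\end{proof}

\begin{proposition}\label{prop:up}
With the choice \eqref{eq:hyper}, with probability at least $1-2\delta$, every minimizer in \eqref{eq:est} satisfies
\[
\|\pi_A\circ h_{\htheta}-f\|^2\lesssim\frac{K^2pL}{n}\log\frac{Kpn}{\delta}.
\]
For $\epsilon\in(0,1/2)$, the error is then at most $\epsilon$ once $n\ge CK^2pL\,\epsilon^{-1}\log(Kp/(\epsilon\delta))$.
\end{proposition}

\begin{proof}
Write $g_\theta=\pi_A\circ h_\theta$ and $Z(\theta)=\sum_{i=1}^n\big[(g_\theta(x_i)-y_i)^2-\xi_i^2\big]$, so that $Z(\theta^*)=0$.

\textbf{Step 1: one parameter.} Fix $\theta$, and let $V=(g_\theta(x)-f(x))^2$ and $\eta=1/(4K^2)$. Then $2\eta\sigma^2\le1/2$ and $\eta V\le1$. Integrating out the noise and using $e^{-t}\le1-t/2$ on $[0,1]$, we get
\begin{equation}\label{eq:exp}
\EE e^{-\eta Z(\theta)}=\big(\EE e^{-\eta V+2\eta^2\sigma^2V}\big)^n\le\big(\EE e^{-\eta V/2}\big)^n\le e^{-\eta n\|g_\theta-f\|^2/4}.
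\end{equation}

\textbf{Step 2: a grid.} Put $R=p+nB^2$, $\rho=9(R+1)$, and $\gamma=\delta/(84Bn\sqrt d)$. Cut $[-R,R]^p$ into $\lceil R\rho^{2L+3}/\gamma\rceil^p$ equal cubes, and let $\Gamma$ be the set of their centers. Since $\log d\le L$, we have $\log|\Gamma|\lesssim pL\log(Kpn/\delta)$. The eighth moment of a standard Gaussian is $105$, so $\EE m^4\le\|m^4\|\le\sqrt{1+420d}\le21\sqrt d$. Consider the events
\begin{enumerate}
\item[(a)] $\max_i|\xi_i|\le B-2K$;
\item[(b)] $\sum_i m(x_i)^4\le42n\sqrt d/\delta$;
\item[(c)] $\frac n4\|g_\theta-f\|^2\le Z(\theta)+4K^2\log(|\Gamma|/\delta)$ for all $\theta\in\Gamma$.
\end{enumerate}
Event (a) fails with probability at most $\delta/2$ by the Gaussian tail bound, and so does (b) by Markov's inequality. Event (c) fails with probability at most $\delta$ by \eqref{eq:exp}, Markov's inequality, and a union bound. Assume that all three hold.

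\textbf{Step 3: rounding the minimizer.} By (a), $|g_\theta(x_i)-y_i|\le B$ for all $\theta$ and $i$. The loss is therefore never truncated, and $\htheta$ minimizes $Z(\theta)+2\|\theta\|_\cP$. Comparison with $\theta^*$ gives
\[
Z(\htheta)+2\|\htheta\|_\cP\le2p .
\]
Since $Z\ge-nB^2$, this places $\htheta$ in $[-R,R]^p$. By Lemma~\ref{lem:lip}, some $\theta\in\Gamma$ satisfies $|g_\theta-g_{\htheta}|\le\gamma m^4$ everywhere. Hence $\|g_\theta-g_{\htheta}\|\le1/n$, and by (b),
\[
Z(\theta)\le Z(\htheta)+2B\gamma\sum_i m(x_i)^4\le2p+1 .
\]
Now (c) and the triangle inequality give the first claim:
\[
\|g_{\htheta}-f\|^2\le\frac2{n^2}+\frac8n\Big(2p+1+4K^2\log\frac{|\Gamma|}{\delta}\Big).
\]
For the second claim, note that $a\log(bn)\le a\log(2ab)+n/2$ for all $a,b>0$. This is at most $n$ when $n\ge2a\log(2ab)$. Take $b=Kp/\delta$, take $a$ to be a constant multiple of $K^2pL/\epsilon$, and use $L\le p$.
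\end{proof}

\section{CNNs vs.\ LCNs: Proofs for Section~\ref{sec:cl}}\label{app:cl}

\subsection{Proof of Theorem~\ref{thm:cnn-up}}

Each layer of the CNN has at most $36$ parameters, so $p\lesssim L$. Apply Proposition~\ref{prop:up}. \qed

\subsection{Proof of Theorem~\ref{thm:lcn-low}}

We may assume that the risk is finite. The functions
\[
\phi_i(x)=\frac{(z_{2i-1}^2-z_{2i}^2)\,q(w)}{4\sqrt d},\qquad i=1,\dots,d,
\]
are orthonormal, and $h^*=\frac4{\sqrt d}\sum_i\phi_i$. Let $\tau_i=\diag(U_i,I_{2d})\in\Gloc$ swap $z_{2i-1}$ and $z_{2i}$, so that $\|U_i-I\|_F^2=4$. This involution preserves $P$ and reverses the sign of $\phi_i$. Hence $\langle g\circ\tau_i,\phi_i\rangle=-\langle g,\phi_i\rangle$ for every $g\in L^2(P)$. Bessel's inequality and Lemma~\ref{lem:flip}, with $\Lambda=\langle\cdot,\phi_i\rangle$, give
\[
\cR_n(\Alg)\ge\sum_{i=1}^d\EE\langle\Delta,\phi_i\rangle^2\ge e^{-32n/(\sigma^2d)}\sum_{i=1}^d\langle f,\phi_i\rangle^2 .
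\]
Since $f^2\le fh^*$ pointwise, Cauchy--Schwarz yields $\|f\|^4\le\langle f,h^*\rangle^2\le16\sum_i\langle f,\phi_i\rangle^2$. This proves the risk bound.

If $A_0\ge1$ and $n\le\sigma^2d/32$, then \eqref{eq:norm} shows that the risk is at least $1/(16\cdot81^2e)>10^{-6}$. By Lemma~\ref{lem:equi}, this applies to $\Alg_T^{\rm lcn}$. \qed

\section{LCNs vs.\ FCNs: Proofs for Section~\ref{sec:lf}}\label{app:lf}

\subsection{Proof of Theorem~\ref{thm:lcn-up}}

The LCN has $\sum_{l=1}^LD_l=4d-1$ positions with at most $36$ parameters each, so $p\lesssim d$. Apply Proposition~\ref{prop:up}. \qed

\subsection{Proof of Theorem~\ref{thm:fcn-low}}

We may assume that the risk is finite. Let $r(x)=\EE\,\Delta(x)^2$ be the risk at the point $x$, so that $\cR_n(\Alg)=\int r\,dP$. Write $z=u+v$, where $u$ is supported on the odd coordinates and $v$ on the even ones. Almost surely both are nonzero, and we define
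\[
z'=\frac{|v|}{|u|}\,u+\frac{|u|}{|v|}\,v,\qquad x'=(z',w).
\]
Under $P$, the two lengths and the two directions of $u$ and $v$ are independent, and the lengths have the same law. Hence $x'\sim P$. Moreover $q(z')=|v|^2-|u|^2=-q(z)$ and $\pi_{A_0}$ is odd, so $f(x')=-f(x)$.

Fix $x$. The vectors $z$ and $z'$ have equal length and lie in the plane spanned by $u$ and $v$. Let $U$ be the rotation of this plane that takes $z$ to $z'$, extended by the identity on its orthogonal complement. It moves every unit vector of the plane by $|z-z'|/|z|$, so
\[
\|U-I\|_F^2=\frac{2|z-z'|^2}{|z|^2}=\frac{4(|u|-|v|)^2}{|z|^2}=\frac{4q(z)^2}{(|u|+|v|)^2|z|^2}\le\frac{4q(z)^2}{|z|^4}.
\]
Apply Lemma~\ref{lem:flip} with this $U$, taking $\Lambda$ to be evaluation at $x$. Since $e^{-t}\ge1-t$ and $|f|\le|h^*|$, we obtain
\begin{equation}\label{eq:point}
\frac{r(x)+r(x')}2\ge f(x)^2\exp\left(-\frac{32n\,q(z)^2}{\sigma^2d\,|z|^4}\right)\ge f(x)^2-\frac{32n}{\sigma^2d^3}\cdot\frac{q(z)^4}{|z|^4}\cdot q(w)^2 .
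\end{equation}

It remains to integrate over $x$. The length and direction of $z$ are independent, and $|z|^2$ is chi-squared with $2d$ degrees of freedom. By \eqref{eq:mom},
\[
\EE\frac{q(z)^4}{|z|^4}=\EE q(z)^4\cdot\frac{\EE|z|^4}{\EE|z|^8}=\frac{48d(d+2)}{(2d+4)(2d+6)}\le12,\qquad \EE q(w)^2=4d .
\]
Both $x$ and $x'$ have law $P$, so \eqref{eq:point} integrates to $\cR_n(\Alg)\ge\|f\|^2-1536\,n/(\sigma^2d^2)$.

If $A_0\ge1$ and $n\le10^{-6}\sigma^2d^2$, then \eqref{eq:norm} shows that the risk is at least $1/81-0.001536>10^{-2}$. By Lemma~\ref{lem:equi}, this applies to $\Alg_T^{\rm fcn}$. \qed

\end{document}
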